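# On the Power of Inner-Levels in Meta-Learning: a Sharp Logarithmic Law for Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analyses of meta-learning describe what inner-levels cost in generalization, and they favor proximal adaptation (PDF) over plain gradient descent (GDF). They leave open what inner-levels buy. We study this question for finite data spaces, bounded $L$-smooth losses of arbitrary form, and inner step size $\alpha\le 1/L$. First, we prove a converse of stability analysis. Every $\beta$-uniformly stable learning rule on $n$ examples, with $\beta\ge n^{-2}$, is reproduced to accuracy $\epsilon$ by $\log(n\sqrt\beta)/\log(1+\alpha L)+\mathcal O(\log(1/\epsilon)/(\alpha L))$ steps of GDF on a loss with polynomially many parameters. At $\alpha=1/L$, therefore, $\log_2n+\mathcal O(\log(1/\epsilon))$ steps emulate any learning rule. Second, we prove a matching lower bound. To come within $\epsilon\le1/4$ of the Bayes risk of $k$ examples on every problem, from a support set of size $n\ge k\ge2$, GDF needs exactly $\log\sqrt{nk}/\log(1+\alpha L)$ inner-levels, up to the same additive term. Third, PDF with regularization $\lambda=L$ needs $\Omega(\sqrt{nk})$ inner-levels for this goal. With $\lambda>L$, no number suffices once $\sqrt{nk}>20L/(\lambda-L)$. The lower bounds hold for every such loss, initialization and outer loop. The upper bounds concern chosen initializations of purpose-built losses.

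## 1 Introduction

Optimization-based meta-learning trains an initialization $w$ and adapts it to each task by $Q$ gradient steps, called inner-levels. Ding et al. [1] divide the main algorithms into two families. The Gradient Descent Framework (GDF) descends the support loss [2, 3]. The Proximal Descent Framework (PDF) descends the support loss plus $\frac\lambda2\|\cdot-w\|^2$ [4, 5, 6]. In their generalization bounds, the term due to the inner process grows with $Q$ for GDF and decays with $Q$ for PDF. This suggests using few inner-levels in GDF and many in PDF.

Such bounds control the excess of the learned initialization over the best one. They do not say how good the best one is. That quantity also depends on $Q$ and on the framework, and without it we can neither choose $Q$ nor compare the frameworks. This paper therefore asks: ***what can $Q$ inner-levels learn, under the smoothness and step-size conditions on which the theory of meta-learning rests?***

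Existing universality theorems do not answer this, because they place no bound on curvature [7, 8, 9]. Under such a bound there is a simple obstruction. One of $n$ examples changes the gradient by $\mathcal O(1/n)$, and one inner-level magnifies a change by at most $1+\alpha(L-\lambda)$. We show that for GDF, in the worst case over problems, the rate of magnification determines the answer, including its leading constant. Table 1 summarizes the results.

Table 1: Inner-levels needed to come within $\epsilon\le1/4$ of the Bayes risk of $k$ examples on every problem, with support size $n\ge k\ge2$, $\alpha L\le1$ and $\alpha\lambda\le1$.

| Frame. | Convex ($G$-Lipschitz, $\alpha G^2$ fixed) | Non-convex ($L$-smooth, values in $[0,2]$) |
|---|---|---|
| GDF | no $Q$ suffices | $\dfrac{\log\sqrt{nk}}{\log(1+\alpha L)}\pm\mathcal O\Big(\dfrac{\log(1/\epsilon)}{\alpha L}\Big)$ |
| PDF, $\lambda=L$ | no $Q$ suffices | at least $\sqrt{nk}/(20\alpha L)$ |
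| PDF, $\lambda>L$ | no $Q$ suffices | no $Q$ suffices if $\sqrt{nk}>20L/(\lambda-L)$ |

Our contributions, all for finite data spaces, are the following.

(1) We show that every uniformly stable learning rule is, up to $\epsilon$, a short GDF inner process on a bounded smooth loss (Theorem 1). The number of inner-levels does not depend on the complexity of the rule. For polynomial-time deterministic rules, a loss with about $\log n/\log(1+\alpha L)$ inner-levels can also be evaluated with polynomially many real operations (Theorem 2).

(2) We prove a dimension-free lower bound for Lipschitz smooth losses in both frameworks (Theorem 3). For GDF with bounded losses it matches the upper bound up to an additive term independent of $n$ and $k$ (Theorem 5).

(3) We obtain an exponential separation in inner-levels between GDF and PDF with $\lambda\ge L$, the regime in which the proximal problem is guaranteed to be convex. The limited magnification that makes this regime stable also prevents it from learning some tasks that two examples determine.

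## 2 Related Work

**Algorithm Stability.** Uniform stability was introduced in [10] and bounded for gradient methods in [11]. Meta-learning versions appear in [12] for one inner-level and in [1] for several. In the non-convex setting, the generalization analysis of [1] and the convergence analysis of [13] take $\alpha=\mathcal O(1/(QL))$, and the proximal analysis of [1] takes $\lambda\ge L$. These works pass from an algorithm to its stability, while Theorem 1 goes in the other direction. That non-convex gradient descent can be unstable is shown in [14]. We put such instability to constructive use.

**Expressive Power.** Finn and Levine [7] show that one gradient step on a deep network can approximate any learning algorithm, with no control on smoothness. Abbe and Sandon [8] and Abbe et al. [9] simulate sample-based learners by polynomially many gradient steps on neural networks, again with no curvature bound. In [9], full-batch descent is universal at gradient precision below $1/(8n)$ and is limited to statistical queries at precision well above $1/\sqrt n$. Their idea of recovering the sample from averaged gradients precedes ours. In our setting the total magnification plays the role of inverse precision, and we find its required order throughout the range from $\sqrt n$ to $n$. Saunshi et al. [15] separate convex from non-convex meta-learning in sample complexity for linear regression.

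**Techniques.** Our lower bounds combine the growth recursion of [11] with the second-moment argument for pairwise independent targets used in statistical-query and gradient lower bounds [16, 17]. The convex bound follows the reasoning of [18]. Our construction uses Reed–Solomon incidence vectors [19], list decoding [20], random Fourier features [21], and a convex-envelope form of $C^{1,1}$ extension [22, 23]. Subsampling is a standard way to gain stability [24].

## 3 Preliminaries

A *problem* consists of a data space $\mathcal Z\subseteq\{0,1\}^b$ with $b\ge1$, a finite hypothesis set $\mathcal H$, and a cost $c:\mathcal H\times\mathcal Z\to[0,1]$. For a distribution $\pi$ on $\mathcal H$, we write $c(\pi,z)$ for the expected cost. An *environment* is a list of $m$ tasks with distributions $\mathcal P_1,\dots,\mathcal P_m$ on $\mathcal Z$. A support set $S$ is a multiset of $n$ points, and $\mathrm{dist}(S,S')$ is the number of replacements needed to turn $S$ into $S'$. Norms are Euclidean or operator norms unless marked otherwise.

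### 3.1 The GDF and PDF Frameworks

For a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R^+$, let $\widehat{\mathcal L}(w,S)=\frac1n\sum_{z\in S}\ell(w,z)$. Both frameworks run
$$
w_0=w,\qquad w_{q+1}=w_q-\alpha\big(\nabla\widehat{\mathcal L}(w_q,S)+\lambda(w_q-w)\big), \tag{1}
$$
where $\alpha>0$ and $0\le\alpha\lambda\le1$. GDF is the case $\lambda=0$, and PDF is the case $\lambda>0$. The test error of the initialization $w$ is
$$
F_Q(w)=\frac1m\sum_{i=1}^m\mathbb E_{S\sim\mathcal P_i^n}\,\mathbb E_{z\sim\mathcal P_i}\,\ell\big(w_Q(w,S),z\big). \tag{2}
$$
For GDF this is the meta-objective of [1]. For PDF, [1] studies a Moreau envelope. We use (2) for both, so that the frameworks are compared on one scale.

The *expansion factor* of the inner process is
$$
K_Q=\alpha L\sum_{q=0}^{Q-1}\big(1+\alpha(L-\lambda)\big)^q . \tag{3}
$$
It equals $(1+\alpha L)^Q-1$ for GDF and $\alpha LQ$ when $\lambda=L$. When $\lambda>L$, it is at most $L/(\lambda-L)$.

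### 3.2 Models

To compare different losses on one problem, we require each to bound the cost of some predictor.

*Definition* 1. A loss $\ell$, differentiable in $w$, is a *model* if for every $w$ there is a distribution $\pi_w$ on $\mathcal H$ such that $\ell(w,z)\ge c(\pi_w,z)$ for all $z$.

For example, the cross-entropy of any differentiable probabilistic classifier, plus any nonnegative differentiable regularizer, is a model for the 0–1 cost.

**Assumption 1.** *Each $\ell(\cdot,z)$ is $G$-Lipschitz and $L$-smooth.*

**Assumption 2.** *Each $\ell(\cdot,z)$ is $L$-smooth and takes values in $[0,2]$.*

Assumption 2 implies Assumption 1 with $G^2=2L$. Indeed, smoothness gives $\|\nabla\ell\|^2\le2L\ell$ and $\|\nabla\ell\|^2\le2L(2-\ell)$.

### 3.3 Stability and Bayes Risk

*Definition* 2. A *rule* $A$ maps each support set to a distribution on $\mathcal H$. It is *$\beta$-stable* if $|c(A(S),z)-c(A(S'),z)|\le\beta$ for all $z$ whenever $\mathrm{dist}(S,S')=1$.

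Every rule is $1$-stable. The *Bayes risk of $k$ examples* in an environment is
$$
\mathcal R_k=\min_A\frac1m\sum_{i=1}^m\mathbb E_{S\sim\mathcal P_i^k}\,\mathbb E_{z\sim\mathcal P_i}\,c(A(S),z),
$$
where $A$ ranges over rules on $k$ points. A deterministic rule attains the minimum. No meta-learner that adapts from $k$ examples does better, even if it knows the environment.

## 4 Theoretical Analysis

### 4.1 Upper Bounds of GDF

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix a problem, $L>0$, $\epsilon\in(0,1/4]$, $\beta\in[n^{-2},1]$, and a finite nonempty family $\mathcal A$ of $\beta$-stable rules on $n$ points. There are a $C^\infty$ model satisfying Assumption 2, of dimension $d=\mathcal O((nb)^8)$, and initializations $w_A$ for $A\in\mathcal A$, such that for every $\alpha\le1/L$ and every*
$$
Q\ \ge\ \frac{\log(n\sqrt\beta)}{\log(1+\alpha L)}+\frac{C\log(1/\epsilon)}{\alpha L}, \tag{4}
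$$
*GDF satisfies*
$$
c(A(S),z)\ \le\ \ell\big(w_Q(w_A,S),z\big)\ \le\ c(A(S),z)+\epsilon\qquad\text{for all }A\in\mathcal A,\ S,\ z. \tag{5}
$$

*Remark* 1. The inner process passes through four stages. It writes a mean embedding of $S$ into one block of parameters. It copies a code of $S$, at amplitude of order $1/(n\sqrt\beta)$, into a second block. It magnifies that code along a saddle of curvature exactly $-L$. Finally it reads off the cost. The code places neighboring support sets at distance at least of order $\sqrt\beta$. Stability then says that costs differ by at most a constant times the *squared* distance between codes. This is the condition under which a smooth function can take the prescribed costs with *zero gradient* at every code, so the readout does not deflect the trajectory.

*Remark* 2. Conversely, under Assumption 2, replacing one support point changes $\ell(w_Q,z)$ by at most $4K_Q/n$ (Lemma 1). If one replacement can change the cost of $A$ by $1/2$, then (5) forces $K_Q\ge n/16$. For each such rule, (4) with $\beta=1$ is optimal up to the additive term. Note also that (5) persists for all larger $Q$, so at these initializations further inner-levels do no harm.

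For $\beta=1$, the emulation can be made computationally efficient. We count real arithmetic, comparisons, square roots and evaluations of finitely many fixed smooth functions of one variable as unit-cost operations.

**Theorem 2.** *Let $\mathcal Z=\{0,1\}^b$ and let $A$ be a deterministic rule. Theorem 1 holds for $\mathcal A=\{A\}$ and $\beta=1$ with a model of dimension $\mathcal O((nb)^2)$ such that $\ell(w,z)$ and $\nabla\ell(w,z)$ can be computed, at any $(w,z)$, with $\mathrm{poly}(n,b)$ operations and at most one evaluation of $c(A(S),z)$.*

### 4.2 Lower Bounds of GDF and PDF

**Theorem 3.** *Let $2\le k\le n$. There are a classification problem with 0–1 cost and an environment with $\mathcal R_k\le0.02$ such that the following holds. For every model satisfying Assumption 1, in any dimension, and every inner process (1),*
$$
\inf_wF_Q(w)\ \ge\ 0.99-\frac{7G^2}{L}\cdot\frac{K_Q}{\sqrt{nk}}. \tag{6}
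$$

*Remark* 3. The bound holds at every initialization, so it applies to any outer loop with any amount of meta-training data. The proof also allows coordinate-wise step sizes of magnitude at most $\alpha$ when $\lambda=0$, as in Meta-SGD. It further allows the evaluated loss to be a $G$-Lipschitz model different from the loss that is descended. For $\lambda>L$, letting $Q\to\infty$ gives (6) for the exact proximal point, with $L/(\lambda-L)$ in place of $K_Q$.

*Remark* 4. Under Assumption 2, both GDF with $\alpha\le1/(QL)$ and PDF with $\lambda\ge2L$ have $K_Q\le e-1$. Their test error in this environment is then at least $0.99-25/\sqrt{nk}$ for every $Q$. In these regimes, extra inner-levels cannot remove the obstruction. Taking $Q=1$ in (6) also shows that one-step universality, as in [7], requires $\alpha G^2=\Omega(n)$.

For convex models, no bound on $Q$ in terms of $n$, $k$ and $\alpha G^2$ alone is possible.

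**Theorem 4.** *For every prime $p$ there are a classification problem with $|\mathcal Z|=p^2$ and an environment with $\mathcal R_k\le1/p$ for all $k\ge2$ such that every convex $G$-Lipschitz model satisfies, for every $n$ and every inner process (1),*
$$
\inf_wF_Q(w)\ \ge\ 1-\frac1p-\frac{2\alpha G^2Q}{\sqrt p}.
$$

### 4.3 The Optimal Number of Inner-Levels

Fix $\alpha$, $\lambda$ and $L$. Let $Q^*(n,k,\epsilon)$ be the least $Q$ such that every problem has a model satisfying Assumption 2 with
$$
\inf_wF_Q(w)\le\mathcal R_k+\epsilon\quad\text{in every environment}.
$$
Set $Q^*=\infty$ if there is no such $Q$. The model is chosen before the environment, and only the initialization is adapted to it.

**Theorem 5.** *Let $2\le k\le n$, $\epsilon\in(0,1/4]$ and $\alpha\le1/L$.*

*(i) For GDF, with an absolute constant $C$,*
$$
\left|Q^*(n,k,\epsilon)-\frac{\log\sqrt{nk}}{\log(1+\alpha L)}\right|\le\frac{C\log(1/\epsilon)}{\alpha L}.
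$$

*(ii) For PDF with $\lambda=L$, we have $Q^*(n,k,\epsilon)\ge\sqrt{nk}/(20\alpha L)$.*

*(iii) For PDF with $\lambda>L$, we have $Q^*(n,k,\epsilon)=\infty$ whenever $\sqrt{nk}>20L/(\lambda-L)$.*

*Remark* 5. Part (i) gives an exchange rate between inner-levels and examples. Fix $\epsilon$ and let $\alpha=1/L$. Once $Q$ exceeds $\frac12\log_2n$ by a constant, the number of examples that GDF can exploit on every problem is of order $\min\{n,4^Q/n\}$. Each further inner-level quadruples this number until the support set is exhausted. For fixed $k$, a larger support set requires *more* inner-levels, because averaging weakens the contribution of each example.

## 5 Conclusion

For bounded smooth losses on finite data spaces, we found the number of inner-levels that GDF needs to match the Bayes risk of $k$ examples, up to an additive term independent of $n$ and $k$. This number is logarithmic. PDF with $\lambda\ge L$ needs exponentially more inner-levels or cannot reach the goal at all. Generalization bounds alone are therefore not enough to rank the two frameworks.

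The results have limits. The lower bounds are worst-case over problems. The models in the upper bounds are not standard architectures: the rules are stored in the loss, and the initialization selects one. Their third and higher derivatives are bounded, but the bounds depend on the problem size. We do not show that outer-level gradient descent finds the initializations $w_A$, and for PDF we prove only lower bounds.

# A Useful Lemmas

**Lemma 1.** *Let $w_q$ and $\bar w_q$ follow (1) from the same $w$, with $\widehat{\mathcal L}$ replaced by $L$-smooth functions $f$ and $\bar f$, respectively. Then*
$$
\|w_Q-\bar w_Q\|\le\sum_{q<Q}\alpha\big(1+\alpha(L-\lambda)\big)^{Q-1-q}\,\|\nabla f(\bar w_q)-\nabla\bar f(\bar w_q)\|,
$$
*and the weights in this sum add up to $K_Q/L$.*

*Proof.* The map $x\mapsto(1-\alpha\lambda)x-\alpha\nabla f(x)+\alpha\lambda w$ is $(1-\alpha\lambda+\alpha L)$-Lipschitz. It sends $w_q$ to $w_{q+1}$, and it sends $\bar w_q$ to within $\alpha\|\nabla f(\bar w_q)-\nabla\bar f(\bar w_q)\|$ of $\bar w_{q+1}$. Unroll this recursion. $\square$

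We next embed support sets in a sphere. Fix a prime $P\in[64nb,128nb]$. Read a bit string $z$ of length $b'\le nb$ as the coefficient list of a polynomial over $\mathbb F_P$. Let $\varphi_z\in\mathbb R^{\mathbb F_P\times\mathbb F_P}$ be $P^{-1/2}$ times the indicator of its graph. Then $\|\varphi_z\|=1$, and $0\le\langle\varphi_z,\varphi_{z'}\rangle\le b'/P$ for distinct strings of length $b'$. With $d_1=P^2+1$, define
$$
\bar\varphi_S=\frac1n\sum_{z\in S}\varphi_z,\qquad \mu_S=\frac{(1,\bar\varphi_S)}{\sqrt2}\in\mathbb R^{d_1},\qquad x_S=\frac{\mu_S}{\|\mu_S\|}.
$$
Note that $1/\sqrt2\le\|\mu_S\|\le1$.

**Lemma 2.** *(i) We have $\|x_S-x_{S'}\|\ge\sqrt{\mathrm{dist}(S,S')}/(2n)$.*

*(ii) Let $\mathcal Z=\{0,1\}^b$. Given $x$, one can find with $\mathrm{poly}(n,b)$ operations the support set $S$ with $\|x-x_S\|\le1/(12n)$, or report that none exists. Given $y$, one can likewise find the $nb$-bit string $z$ with $\|y-\varphi_z\|\le1/4$.*

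*Proof.* Write $x=(x^0,x^1)$ with $x^0\in\mathbb R$. Since $x^1-x^0\bar\varphi_S=(x^1-x_S^1)-(x^0-x_S^0)\bar\varphi_S$, whenever $x^0>0$ we have
$$
\|x^1/x^0-\bar\varphi_S\|\le\sqrt2\,\|x-x_S\|/x^0. \tag{7}
$$

(i) Let $g$ be the difference of the multiplicity vectors of $S$ and $S'$. It has at most $2n$ nonzero entries, all integers, and $\|g\|_1=2\,\mathrm{dist}(S,S')$. Hence
$$
n^2\|\bar\varphi_S-\bar\varphi_{S'}\|^2\ge\|g\|^2-\frac bP\|g\|_1^2\ge\Big(1-\frac{2nb}P\Big)\|g\|^2\ge\frac12\|g\|_1=\mathrm{dist}(S,S').
$$
Now apply (7) to $x=x_{S'}$, for which $x^0\ge1/\sqrt2$.

(ii) Suppose that $S$ exists. Then $x^0>0.6$, so by (7) the vector $\sigma=nx^1/x^0$ is within $1/4$ of $\sum_{z\in S}\varphi_z$. Let $I$ be the set of positions at which $\sqrt P\sigma\ge1/2$. The array $\sqrt P\sum_{z\in S}\varphi_z$ has nonnegative integer entries, at most $nP$ of them nonzero. It differs from $\sqrt P\sigma$ by $1/2$ or more in at most $P/4$ positions. Thus $|I|\le2nP$, and the graph of each $z\in S$ contains at least $3P/4>\sqrt{b|I|}$ points of $I$.

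We use the following theorem of [20]: given a set $I\subseteq\mathbb F_P^2$, all polynomials of degree at most $b$ whose graph contains more than $\sqrt{b|I|}$ points of $I$ can be listed in time polynomial in $|I|$, $b$ and $P$. For each listed $b$-bit string $z$, the number $\langle\sigma,\varphi_z\rangle$ is within $1/4+nb/P<1/2$ of the multiplicity of $z$ in $S$. Rounding recovers $S$.

For arbitrary $x$, run this procedure and check the distance of its output. The second claim is the same argument for one string of length $nb$, with $\sigma=y$. $\square$

**Lemma 3.** *For every $\omega>0$ there is a smooth map $\Psi:\mathbb R^{d_1}\to\mathbb R^{d_2}$, with $d_2=\mathcal O(d_1^4)$, such that $\|\Psi\|\equiv1$, $\|\nabla\Psi\|\le2\omega$, $\|\nabla^2\Psi\|\le2\omega^2$, and*
$$
\|\Psi(x_S)-\Psi(x_{S'})\|^2\ge\tfrac13\min\{1,\omega^2\|x_S-x_{S'}\|^2\}\quad\text{for all }S,S'.
$$

*Proof.* Draw independent standard Gaussian vectors $g_1,\dots,g_J\in\mathbb R^{d_1}$ and set
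$$
\Psi(x)=J^{-1/2}\big(\cos(\omega\langle g_j,x\rangle),\ \sin(\omega\langle g_j,x\rangle)\big)_{j\le J}.
$$
The expected squared Frobenius distance of $\frac1J\sum_jg_j^{\otimes4}$ from its mean is at most $\mathbb E\|g_1\|^8/J\le105d_1^4/J$. When this distance is at most $1$, every unit vector $\xi$ satisfies $\frac1J\sum_j\langle g_j,\xi\rangle^4\le4$. Both derivative bounds then follow from the Cauchy–Schwarz inequality.

Fix $S\ne S'$. Put $t=\omega\|x_S-x_{S'}\|$, $\tau=\min\{1,t^2\}$ and $X_j=1-\cos(\omega\langle g_j,x_S-x_{S'}\rangle)\ge0$. Then
$$
\mathbb EX_j=1-e^{-t^2/2}\ge\tau/3,\qquad \mathbb EX_j^2\le\min\{4,3t^4/4\}\le4\tau^2.
$$
For $s\ge0$ we have $\mathbb Ee^{-sX_j}\le\exp(-s\mathbb EX_j+s^2\mathbb EX_j^2/2)$. Chernoff's bound therefore gives $\Pr(\frac1J\sum_jX_j\le\tau/6)\le e^{-J/288}$. Also, $\|\Psi(x_S)-\Psi(x_{S'})\|^2=\frac2J\sum_jX_j$.

There are at most $2^{2nb}$ pairs, and $nb\le d_1$. All the required events thus hold together with positive probability for some $J=\mathcal O(d_1^4)$. $\square$

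The next lemma turns stability into a smooth readout. For unit vectors $y_S$ and a rule $A$, call smooth functions $f_z:\mathbb R^{d_2}\to[0,3/2]$, $z\in\mathcal Z$, a *$B$-readout of $A$* if:

- (a) $\|\nabla f_z\|\le B$ and $\|\nabla^2f_z\|\le B$;
- (b) for every $y$ there is a distribution $\pi_y$ on $\mathcal H$ with $f_z(y)\ge c(\pi_y,z)$ for all $z$;
- (c) $\nabla f_z(y_S)=0$ and $0\le f_z(y_S)-c(A(S),z)\le\epsilon/4$ for all $S$ and $z$.

**Lemma 4.** *If the unit vectors $y_S$ are distinct and $|c(A(S),z)-c(A(S'),z)|\le3\|y_S-y_{S'}\|^2$ for all $S,S',z$, then $A$ has a $B$-readout with $B$ an absolute constant.*

*Proof.* Fix $z$ and write $c_S=c(A(S),z)$. For a probability vector $\nu$ over support sets, let $y_\nu=\sum_S\nu_Sy_S$. Define
$$
\begin{aligned}
f(y)&=\min_\nu\Big\{\sum_S\nu_S\big(c_S+12\|y-y_S\|^2\big)+12\|y-y_\nu\|^2\Big\}\\
&=12-24\|y\|^2+\min_\nu\Big\{\sum_S\nu_Sc_S+12\|2y-y_\nu\|^2\Big\}.
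\end{aligned} \tag{8}
$$
The last objective is jointly convex in $(y,\nu)$, so $f+24\|y\|^2$ is convex. That objective is also $48\|y\|^2$ plus an affine function of $y$, so $f-24\|y\|^2$ is concave.

Let $S(y)$ index a code nearest to $y$, with ties broken in a fixed order. For every $S$ we have $\|y_S-y_{S(y)}\|\le2\|y-y_S\|$, and hence $c_{S(y)}\le c_S+12\|y-y_S\|^2$. The first line of (8) gives
$$
f(y)\ge c(A(S(y)),z)\ge0. \tag{9}
$$

At $y=y_S$, consider the derivative of the objective at the point mass on $S$, in the direction of the point mass on $S'\ne S$. It equals $c_{S'}-c_S+12\|y_S-y_{S'}\|^2>0$. These finitely many inequalities persist for $y$ near $y_S$. By convexity in $\nu$, the point mass on $S$ is then optimal. Thus $f(y)=c_S+24\|y-y_S\|^2$ near $y_S$.

Let $\bar f(y)=\mathbb Ef(y+\xi)$, where $\xi$ has a smooth symmetric density supported in a small ball. Use the same $\xi$ for all $z$. Then $\bar f$ is smooth and nonnegative, with $\|\nabla^2\bar f\|\le48$, and so $\|\nabla\bar f\|^2\le96\bar f$. By (9), it satisfies (b) with $\pi_y=\mathbb EA(S(y+\xi))$. If the ball is small enough, it also satisfies (c).

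Finally, fix a smooth nondecreasing $\Theta$ with $\Theta(t)=t$ on $[0,5/4]$ and $\Theta=3/2$ on $[2,\infty)$. Set $f_z=\Theta\circ\bar f$. This preserves (c), and it preserves (b) because $f_z\ge\min\{\bar f,1\}$. The derivatives of $f_z$ vanish where $\bar f>2$, which gives (a). $\square$

# B Upper Bounds of GDF

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and let $\zeta=1-\chi$.

### B.1 Writing, Encoding, Amplifying and Reading

**Lemma 5.** *Let $B,\omega\ge1$ and $\epsilon\in(0,1/4]$. Let $\Psi:\mathbb R^{d_1}\to\mathbb R^{d_2}$ be smooth, with $\|\Psi\|\le1$, $\|\nabla\Psi\|\le B\omega$ and $\|\nabla^2\Psi\|\le B\omega^2$. Suppose that each $y_S=\Psi(x_S)$ is a unit vector, and that each $A\in\mathcal A$ has a $B$-readout $f^A_z$. Then there are a $C^\infty$ model of dimension $d_1+d_2+1$ satisfying Assumption 2, and initializations $w_A$, such that GDF satisfies (5) whenever $\alpha\le1/L$ and*
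$$
Q\ge\frac{\log\omega}{\log(1+\alpha L)}+\frac{C_B\log(1/\epsilon)}{\alpha L}.
$$
*The constant $C_B$ depends only on $B$.*

*Proof.* It suffices to treat $L=1$ and $\alpha\le1$, because $\ell(\sqrt Lw,z)$ handles general $L$. We choose a small $\gamma>0$, a large $R\ge1$, a small $\delta\le1/(256R)$ and a small $\eta_0\le\delta$, in this order, each depending only on $B$. Put
$$
\eta=\eta_0\sqrt\epsilon,\qquad r=\eta/\omega\le\delta,\qquad T_0=12+6/\gamma.
$$

**Step 1: the loss.** Write $w=(u,v,\theta)\in\mathbb R^{d_1}\times\mathbb R^{d_2}\times\mathbb R$, with $a=\|u\|$ and $s=\|v\|$. Set
$$
\ell(w,z)=W_z(u)+E(u,v)+V(s)+O_z(v,\theta).
$$

*The writing term.* Fix a smooth $W_0\ge0$ with compactly supported derivative, $|W_0''|\le1/2$, and $W_0'=-1$ on $[-T_0,T_0]$. Let
$$
W_z(u)=\eta^2W_0\Big(\frac{\langle(1,\varphi_z),u\rangle}{\sqrt2\,\eta}\Big).
$$

*The encoding term.* Let
$$
E(u,v)=\gamma r^2\Big(2-\chi(a/\eta)\,\zeta(s/r)\,\big\langle v/r,\Psi(u/a)\big\rangle\Big)\in[0,4\gamma r^2].
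$$
The product is read as zero near $u=0$.

*The amplifying term.* Define $H_0$ by $H_0(0)=0$ and $H_0'(s)=\frac12+\frac12\chi(\frac s{2r})-\chi(\frac s{8\delta})$. Then $0\le H_0'\le1$ and $0\le H_0\le16\delta$, and $H_0$ is constant on $[16\delta,\infty)$. Let
$$
H_1(t)=\zeta(t)+\chi(t)\zeta(t-3)\frac{4-t}4,\qquad H(s)=H_0(s)H_1(s/R),\qquad V(s)=\int_s^{4R}H(t)\,dt.
$$
The function $H$ equals $H_0$ on $[0,R]$. It is nonnegative on $[0,4R]$, nonpositive on $[4R,5R]$, and zero beyond. Hence $0\le V\le64\delta R\le1/4$. Moreover,
$$
\begin{aligned}
&H(s)=s/2&&\text{on }[0,2r],\\
&H(s)\ge\max\{s/2,\ s-2r\}&&\text{on }[0,8\delta],\\
&H(s)\ge\delta(4R-s)/R&&\text{on }[8\delta,4R].
\end{aligned} \tag{10}
$$
Both $|H'(s)|$ and $|H(s)|/s$ are at most $1$ everywhere. For small $\delta$, they are at most $1/2$ when $s\ge R$.

*The reading term.* List $\mathcal A$ periodically as $(A_j)_{j\in\mathbb Z}$. Let $\sigma_j(t)=\chi(t-3j+3)-\chi(t-3j)$. These functions form a partition of unity, at most two are nonzero at any point, and $\sigma_j=1$ on $[3j-1,3j+1]$. Set
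$$
O_z(v,\theta)=\frac32-\chi(s/R)\Big(\frac32-\sum_j\sigma_j(\theta/R)\,f_z^{A_j}(v/s)\Big)\in[0,3/2].
$$

**Step 2: the loss is a model satisfying Assumption 2.** All four terms are smooth and nonnegative. For small $\eta_0$ we have $W_z+E\le\epsilon/4$, so $\ell\in[0,2]$. The term $O_z$ is a convex combination of $3/2$ and values of readouts, with weights independent of $z$. By (b), it bounds the cost of a mixture of hypotheses that does not depend on $z$. Thus $\ell$ is a model.

The Hessian of $v\mapsto V(\|v\|)$ has eigenvalues $-H'(s)$ and $-H(s)/s$. The Hessian of $W_z+V$ is block diagonal. Its norm is therefore at most $1$ everywhere, and at most $1/2$ on $\{s\le2r\}\cup\{s\ge R\}$.

Next write
$$
E=2\gamma r^2-\gamma r^2\langle U_1(v/r),U_2(u/\eta)\rangle,\qquad U_1(v)=\zeta(\|v\|)v,\qquad U_2(u)=\chi(\|u\|)\Psi(u/\|u\|).
$$
Outside the unit ball, $\|u\|$ and $u/\|u\|$ have first and second derivatives bounded by absolute constants. So for $j\le2$, the $j$-th derivatives of $U_1$ and $U_2$ have norms $\mathcal O(1)$ and $\mathcal O(B\omega^j)$, respectively. Since $\omega/\eta=1/r$, we obtain $\|\nabla^2E\|=\mathcal O(\gamma B)\le1/2$ for small $\gamma$. Similarly, (a) gives $\|\nabla^2O_z\|=\mathcal O(B/R^2)\le1/2$ for large $R$.

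The Hessian of $E$ is supported in $\{s\le2r\}$, and that of $O_z$ in $\{s\ge R\}$. These sets are disjoint. Hence $\|\nabla^2\ell\|\le1$.

**Step 3: writing and encoding.** For $A=A_j$, take $w_A=(0,0,3jR)$, and fix $S$. The partial derivative in $\theta$ vanishes whenever $\theta=3jR$, so $\theta$ never moves.

Suppose that $u=ax_S$ with $0\le a\le\eta T_0$, and that $v=sy_S$ with $0\le s\le2r$. The function $x\mapsto\langle y_S,\Psi(x)\rangle$ attains its maximum at $x_S$, so its gradient vanishes there. With $N(t)=t\zeta(t)$, we obtain
$$
\begin{aligned}
-\nabla_u\widehat{\mathcal L}&=\Big(\eta\|\mu_S\|+\frac{\gamma r^2}\eta\chi'(a/\eta)N(s/r)\Big)x_S,\\
-\nabla_v\widehat{\mathcal L}&=\Big(\frac s2+\gamma r\,\chi(a/\eta)N'(s/r)\Big)y_S.
\end{aligned}
$$
The next iterate thus lies on the same two rays. For small $\gamma$, the first coefficient lies in $[\eta/2,2\eta]$. The second is at least $\gamma r\chi(a/\eta)$. Indeed, $N'=1$ on $[0,1]$, and for $s\in[r,2r]$ the coefficient is at least $r/2-\gamma r\max|N'|\ge r/4$.

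Consequently, as long as $s\le2r$, we have $a\ge2\eta$ after $\lceil4/\alpha\rceil$ steps. From then on, $s$ grows by at least $\alpha\gamma r$ per step. Hence $s$ exceeds $2r$ within $(6+3/\gamma)/\alpha$ steps in total. Throughout these steps $a\le2\eta(6+3/\gamma)=\eta T_0$, which justifies the assumption on $a$.

**Step 4: amplifying and reading.** When $s>2r$, the term $E$ is locally constant, so $u$ no longer affects $v$. Since $\nabla f_z^A(y_S)=0$, at $v=sy_S$ we have
$$
-\nabla_v\widehat{\mathcal L}=\Big(H(s)+\frac{\chi'(s/R)}R\cdot\frac1n\sum_{z\in S}\Big(\frac32-f^A_z(y_S)\Big)\Big)y_S.
$$
So $v$ stays on the ray through $y_S$, and $s_{q+1}\ge s_q+\alpha H(s_q)$.

The radius never exceeds $4R$. If $s\le2R$, a step has length at most $\sqrt2\le2R$. If $s\in[2R,4R]$, the coefficient above equals $H(s)$, which is at most $4R-s$ because $H(4R)=0$ and $|H'|\le1$. In particular, $s_q$ is nondecreasing.

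We now apply (10) three times.

1. Within $\lceil1/\alpha\rceil$ steps, $s\ge3r$.
2. While $s_q\le8\delta$, we have $s_{q+1}-2r\ge(1+\alpha)(s_q-2r)$. Hence $s\ge8\delta$ within $\lceil\log(8\delta/r)/\log(1+\alpha)\rceil$ further steps.
3. From then on, $4R-s_{q+1}\le(1-\alpha\delta/R)(4R-s_q)$. Hence $4R-s\le\epsilon$ within $\lceil\frac R{\alpha\delta}\log\frac{4R}\epsilon\rceil$ further steps, and this remains true afterwards.

We have $8\delta/r=8\delta\omega/(\eta_0\sqrt\epsilon)$ and $\log(1+\alpha)\ge\alpha\log2$. The total number of steps is therefore at most $\log\omega/\log(1+\alpha)+C_B\log(1/\epsilon)/\alpha$.

After these steps, $s\ge2R$, so $O_z=f_z^A(y_S)$. Also $V(s)\le16\delta\epsilon\le\epsilon/2$ and $W_z+E\le\epsilon/4$. Property (c) now gives (5). $\square$

### B.2 Proof of Theorem 1

Take $\Psi$ from Lemma 3 with $\omega=2n\sqrt\beta\ge1$, and let $y_S=\Psi(x_S)$. By Lemma 2(i),
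$$
\|y_S-y_{S'}\|^2\ge\tfrac13\min\{1,\beta\,\mathrm{dist}(S,S')\}.
$$
In particular, the $y_S$ are distinct. Every $\beta$-stable rule satisfies
$$
|c(A(S),z)-c(A(S'),z)|\le\min\{1,\beta\,\mathrm{dist}(S,S')\}\le3\|y_S-y_{S'}\|^2.
$$
Lemma 4 supplies the readouts, and Lemma 5 applies with an absolute $B$. The factor $2$ in $\omega$ costs at most $1/(\alpha L)$ steps. The dimension is $\mathcal O(P^8)=\mathcal O((nb)^8)$. $\square$

### B.3 Proof of Theorem 2

Let $[S]$ be the $nb$-bit string that lists $S$ in sorted order, and let $y_S=\varphi_{[S]}$. These unit vectors are at mutual distance more than $1$. Define
$$
\Psi(x)=\sum_S\zeta\big(24n\|x-x_S\|\big)\,y_S,\qquad f_z(y)=1-\sum_S\zeta\big(8\|y-y_S\|\big)\big(1-c(A(S),z)\big).
$$
In the first sum, the summands are supported in balls of radius $1/(12n)$, which are disjoint by Lemma 2(i). In the second, they are supported in disjoint balls of radius $1/4$.

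Thus $\Psi$ satisfies the hypotheses of Lemma 5 with $\omega=n$ and an absolute $B$. The functions $f_z$ form a readout. They are constant near each $y_S$, and each value is a convex combination of $1$ and one cost $c(A(S),z)$, with weights independent of $z$. Lemma 5 gives (4) and (5) in dimension $2P^2+2$.

Lemma 2(ii) finds the only summand that can be nonzero in each sum. All other parts of $\ell$ and $\nabla\ell$ are explicit expressions in norms, inner products, $W_0$, $\chi$, $H_1$, and their derivatives and antiderivatives. This gives the stated operation count. $\square$

# C Lower Bounds and the Optimal Number of Inner-Levels

For an integer $N\ge1$ and a prime $p$, consider the following problem. Data points are triples $(i,x,y)\in[N]\times\mathbb F_p\times\mathbb F_p$. Hypotheses are all maps from inputs $(i,x)$ to labels $y$, and the cost is the 0–1 error.

The environment has one task for each tuple $(g_1,\dots,g_N)$ of affine functions on $\mathbb F_p$. In this task, $(i,x)$ is uniform and $y=g_i(x)$. For a uniformly random task, the $g_i$ are independent, and the values of $g_i$ at distinct points are uniform and pairwise independent.

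Two examples with the same $i$ and different $x$ determine $g_i$. Interpolation can therefore err only if the test index $i$ occurs at most once among the examples, or if its first two occurrences share the same $x$. Hence
$$
\mathcal R_k\le\Pr\big(\mathrm{Bin}(k,1/N)\le1\big)+1/p. \tag{11}
$$
Every hypothesis is wrong on $p-1$ of the $p$ labels. So every model satisfies
$$
\ell^\circ(w,i,x):=\frac1p\sum_y\ell(w,(i,x,y))\ge1-\frac1p. \tag{12}
$$

### C.1 Proof of Theorem 3

Take $N=\max\{1,\lfloor k/10\rfloor\}\ge k/20$ and a prime $p\ge\max\{n,100\}$. If $N=1$, the binomial probability in (11) is zero. Otherwise $k\ge10N$, and it is at most $e^{-10}+10e^{-9}<0.01$. Thus $\mathcal R_k\le0.02$.

Fix $w$. Draw a uniform task, support points $z_j=(i_j,x_j,y_j)$, and a test point $z=(i,x,y)$. Let $f=\widehat{\mathcal L}(\cdot,S)$. Erase the labels that belong to the test index by setting
$$
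\bar f=\frac1n\Big(\sum_{j:i_j\ne i}\ell(\cdot,z_j)+\sum_{j:i_j=i}\ell^\circ(\cdot,i,x_j)\Big).
$$
Let $\bar w_q$ be the inner process on $\bar f$. Let $\mathcal F$ be generated by all support and test inputs, together with the functions $g_{i'}$ for $i'\ne i$. The whole sequence $\bar w_q$ is $\mathcal F$-measurable, while $g_i$ is uniform given $\mathcal F$. By (12),
$$
\mathbb E\,\ell(\bar w_Q,z)\ge1-1/p. \tag{13}
$$

For each $q$,
$$
\nabla f(\bar w_q)-\nabla\bar f(\bar w_q)=\frac1n\sum_{j:i_j=i}\xi_j,\qquad \xi_j=\nabla\ell(\bar w_q,z_j)-\nabla\ell^\circ(\bar w_q,i,x_j).
$$
Given $\mathcal F$, each $\xi_j$ is centered and has second moment at most $G^2$. Moreover, $\xi_j$ and $\xi_{j'}$ are conditionally independent when $x_j\ne x_{j'}$. Counting the remaining pairs gives
$$
\mathbb E\|\nabla f(\bar w_q)-\nabla\bar f(\bar w_q)\|^2\le\frac{G^2}{n^2}\Big(\frac nN+\frac{n(n-1)}{N^2p}\Big)\le\frac{2G^2}{nN}\le\frac{40G^2}{nk}.
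$$
By Lemma 1 and Jensen's inequality, $\mathbb E\|w_Q-\bar w_Q\|\le7GK_Q/(L\sqrt{nk})$. Combining this with (13) and the $G$-Lipschitz property of $\ell$ proves (6). $\square$

### C.2 Proof of Theorem 4

Take $N=1$. By (11), $\mathcal R_k\le1/p$ for $k\ge2$. Let $\mathcal L_g$ be the population loss of task $g$, and let $\mathcal L^\circ=\mathbb E_g\mathcal L_g$. By (12), $\mathcal L^\circ\ge1-1/p$.

Fix $w$. From (1) we get $\|w_{q+1}-w\|\le\|w_q-w\|+\alpha G$. So $w_Q$ lies in the closed ball $\mathcal B$ of radius $\alpha GQ$ about $w$. Let $w^\circ$ minimize $\mathcal L^\circ$ over $\mathcal B$. Convexity and first-order optimality give, for every $w'\in\mathcal B$,
$$
\begin{aligned}
\mathcal L_g(w')&\ge\mathcal L_g(w^\circ)+\langle\nabla\mathcal L_g(w^\circ)-\nabla\mathcal L^\circ(w^\circ),\,w'-w^\circ\rangle\\
&\ge\mathcal L_g(w^\circ)-2\alpha GQ\,\|\nabla\mathcal L_g(w^\circ)-\nabla\mathcal L^\circ(w^\circ)\|.
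\end{aligned}
$$
The gradient difference is an average of $p$ pairwise independent centered vectors, each with second moment at most $G^2$. Its expected norm is thus at most $G/\sqrt p$. Setting $w'=w_Q$ and averaging over $S$ and $g$ proves the theorem. $\square$

### C.3 Proof of Theorem 5

*Upper bound.* For a deterministic rule $A$ on $k$ points, let $\bar A(S)$ apply $A$ to $k$ of the $n$ support points, chosen uniformly without replacement. A given point is chosen with probability $k/n$, so $\bar A$ is $(k/n)$-stable. The chosen points form an i.i.d. sample, so the risk of $\bar A$ equals the risk of $A$ on $k$ examples.

Apply Theorem 1 to the finite family of all such $\bar A$, with $\beta=k/n$, so that $n\sqrt\beta=\sqrt{nk}$. In any environment, choose $A$ attaining $\mathcal R_k$. Then (5) gives $F_Q(w_{\bar A})\le\mathcal R_k+\epsilon$ for every $Q$ satisfying (4).

*Lower bounds.* Use the problem and environment of Theorem 3, with $G^2=2L$. If $\inf_wF_Q(w)\le\mathcal R_k+\epsilon\le0.27$, then (6) gives
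$$
K_Q\ge\frac{0.72}{14}\sqrt{nk}\ge\frac{\sqrt{nk}}{20}.
$$
For GDF, $K_Q<(1+\alpha L)^Q$ and $\log(1+\alpha L)\ge\alpha L\log2$. Hence
$$
Q\ge\frac{\log\sqrt{nk}}{\log(1+\alpha L)}-\frac5{\alpha L},
$$
which completes (i). Part (ii) follows from $K_Q=\alpha LQ$, and part (iii) from $K_Q\le L/(\lambda-L)$. $\square$
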